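# Quantum Local Differential Privacy for Linear Concept Classes: A Round-by-Round Characterization by Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Parities can be learned from uniform quantum examples by noninteractive, locally private measurements. We determine how far this extends among concept classes closed under XOR. For every such class of dimension $k$, every known distribution, every number of rounds and every privacy level $\varepsilon\le1$, we give a combinatorial formula for the number of users needed for exact learning. The formula is tight up to a factor polynomial in $k$, with no restriction on running time, and it also gives the cost of learning with quantum statistical queries. We derive an equivalence with two-query locally decodable codes, the exponent for downward-closed families of monomials, and an exponential round hierarchy that holds even for weak learning.

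## 1 Introduction

A quantum learner tries to recover a Boolean function $c$, taken from a known class $\mathcal C$, from copies of the *quantum example* [2]

$$|\psi_c\rangle=\sum_{x\in\{0,1\}^d}\sqrt{\mathcal X(x)}\,|x,c(x)\rangle .$$

We assume that the distribution $\mathcal X$ is known, and we study *linear* classes, that is, classes closed under XOR. Parities and polynomials of bounded degree over $\mathbb F_2$ are examples, as is any binary linear code.

**Statistical query model.** A quantum statistical query (QSQ) learner [4], like its classical predecessor [3], only sees approximate expectation values. Under the uniform distribution, parities are easy in this model [4], while quadratic polynomials are exponentially hard [5]. Arunachalam, Havlíček and Schatzki [5] and Nietner [6] extended Feldman's statistical dimension [7] to characterize QSQ complexity in general. Their parameters optimize over reference states, priors and observables. The resulting bounds lose polynomial factors in the inverse tolerance and do not determine the number of rounds.

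**Differential privacy.** Classical statistical queries are equivalent to local differential privacy [8]. Angrisani and Kashefi [1] defined quantum local differential privacy (QLDP) through the nearly trivial measurements of [9] and gave the quantum version of this equivalence. They simulate $t$ noninteractive private measurements by about $t$ queries of tolerance about $1/t$, so a round trip between the models turns $t$ users into about $t^3$. They deduce that parities are privately learnable without interaction, and they ask what is gained by measuring the same state repeatedly and adaptively.

Classically, interaction can help exponentially [8, 10], and noninteractive agnostic learning is characterized by a factorization norm [11]. For *weak* learning under a fixed distribution, however, interaction gives at most a polynomial advantage, as observed in [8] on the basis of [12].

**Our contribution.** For every linear class of dimension $k$ and every $r$, we define a number $T_r$ using weighted matchings of evaluation vectors. Exact learning in $r$ rounds takes $T_r/\varepsilon^2$ users, up to a factor $k^{O(1)}$, for all $\varepsilon\le 1$. If a query of tolerance $\tau$ is charged $\tau^{-2}$, the QSQ cost is $T_r$, again up to $k^{O(1)}$ (Theorem 3). For approximate learning, the two bounds also differ by a factor of two in accuracy.

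Thus, for exact learning of linear classes, the cubic loss in [1] can be replaced by a factor that depends only on the dimension. Keeping post-measurement states saves no more than such a factor, at any number of rounds. Under the uniform distribution we obtain three further results.

1. A linear class is exactly learnable without interaction from $\mathrm{poly}(k)/\varepsilon^2$ users if and only if it is a two-query locally decodable code, with matchings of density $1/\mathrm{poly}(k)$ (Corollary 1).
2. For polynomials over any downward-closed family of monomials, the number of users is $2^{D_r}/\varepsilon^2$ up to $k^{O(1)}$. Here $D_r$ is an $r$-round version of graph degeneracy (Theorem 4).
3. For all $n$ and $R\ge2$, an explicit class on $3n+\lceil\log_2R\rceil$ variables is exactly learnable in $R$ rounds from $\mathrm{poly}(n,R)/\varepsilon^2$ users. In $R-1$ rounds, even weak learning needs $\Omega(2^n/(n^2R^3\varepsilon^2))$ users (Theorem 5).

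Reading a two-query code by interference along a matching is an idea of Kerenidis and de Wolf [14]. Our main technical step is a converse: on a linear class, no observable does much better than a matching (Lemma 2). The lower bound combines this with the variance method of [5, 6] and a relative entropy argument in the style of [15].

## 2 Preliminaries

We write $\psi_c=|\psi_c\rangle\langle\psi_c|$. An *observable* is a Hermitian matrix of operator norm at most one. Throughout, $0<\varepsilon\le1$, and all implied constants are absolute.

### 2.1 Linear classes and quantum examples

Let $\mathcal C$ be an $\mathbb F_2$-vector space of Boolean functions, of dimension $k\ge1$. Put $\|g\|=\Pr_{x\sim\mathcal X}[g(x)=1]$. For a subspace $A\le\mathcal C$, put $\operatorname{diam}A=\max_{g\in A}\|g\|$.

Each input $x$ defines an element $\varphi_A(x)$ of the dual space $A^*$, namely $g\mapsto g(x)$. Define a probability distribution on $A^*$ by

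$$p_A(y)=\tfrac12\,\mathbf 1[y=0]+\tfrac12\Pr_{x\sim\mathcal X}[\varphi_A(x)=y].$$

The unitary $U_g|x,\ell\rangle=|x,\ell+g(x)\rangle$ maps $|\psi_c\rangle$ to $|\psi_{c+g}\rangle$. It fixes $|x,+\rangle$ and multiplies $|x,-\rangle$ by $(-1)^{g(x)}$. Fix $h\in\mathcal C$ and decompose $|\psi_h\rangle$ along the joint eigenspaces of $(U_a)_{a\in A}$. This gives orthonormal vectors $|y\rangle$, depending on $h$ and $A$, such that

$$|\psi_{h+a}\rangle=\sum_{y\in\operatorname{supp}p_A}\sqrt{p_A(y)}\,(-1)^{y(a)}|y\rangle\qquad(a\in A).\tag{1}$$

For $F:A\to\mathbb R$, we write $F(a)=\sum_{z\in A^*}\widehat F(z)(-1)^{z(a)}$.

### 2.2 Quantum statistical queries

**Definition 1 (QSQ algorithm).** A query consists of an observable $M$ and a tolerance $\tau\in(0,1]$. A valid answer is any number within $\tau$ of $\operatorname{Tr}(M\psi_c)$. An $r$-round algorithm submits $r$ batches of queries, each chosen using its coins and the answers to earlier batches. Its *cost* is the maximum of $\sum_i\tau_i^{-2}$ over all coins and answer sequences.

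### 2.3 Quantum local differential privacy

A POVM $(G_o)_o$ is *$\eta$-trivial* if $\operatorname{Tr}(G_o\rho)\le e^\eta\operatorname{Tr}(G_o\sigma)$ for all outcomes $o$ and all states $\rho,\sigma$. After discarding zero effects, this means that

$$\lambda_o\mathbb I\le G_o\le e^\eta\lambda_o\mathbb I,\qquad\text{where }\lambda_o=\lambda_{\min}(G_o)>0.\tag{2}$$

**Definition 2 (QLDP algorithm).** Each of $m$ users holds $\psi_c$. A call names a user and a quantum instrument whose POVM is $\eta$-trivial, and returns the classical outcome. An $r$-round $\varepsilon$-QLDP algorithm makes $r$ batches of calls. In every execution, the parameters $\eta$ spent on each user sum to at most $\varepsilon$.

In the model of [1], a fresh copy replaces the measured state after each call. In the extension proposed in [1, Section 5], the user keeps the post-measurement state. All our results hold under both conventions.

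An algorithm *learns $\mathcal C$ to error $\alpha$* if, for every $c\in\mathcal C$, it outputs a Boolean function $h$ with $\|h+c\|\le\alpha$ with probability at least $2/3$. A QSQ algorithm must do so against every valid oracle. We let $m_r(\alpha,\varepsilon)$ be the least number of users, and $W_r(\alpha)$ the infimum of the QSQ cost, for $r$-round learners. Exact learning is the case $\alpha=0$.

### 2.4 Matchings

Consider the complete graph on $\operatorname{supp}p_A$. Give the edge $e=\{y,y'\}$ the *colour* $y+y'$ and the *weight* $w_e=\sqrt{p_A(y)p_A(y')}$. Edges of the same colour are disjoint. For a matching $\pi$, let $w_\pi(z)$ be the total weight of its edges of colour $z$.

**Definition 3 (Visibility).** The visibility of $b\in A$ is

$$\Delta_A(b)=\max_{\pi}\sum_{z:\,z(b)=1}w_\pi(z)^2 .$$

Visibility can be estimated by counting repeated differences. For $z\ne0$, let

$$\omega_A(z)=\sum_{\{y,y'\}\text{ of colour }z}\min\{p_A(y),p_A(y')\}.$$

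**Lemma 1.** *For $b\neq0$,*
$$\max_{z(b)=1}\omega_A(z)^2\le\Delta_A(b)\le\max_{z(b)=1}\omega_A(z).$$

*Proof.* The edges of colour $z$ form a matching of weight at least $\omega_A(z)$, which gives the first inequality. For any matching $\pi$, Cauchy–Schwarz gives

$$w_\pi(z)^2\le\omega_A(z)\sum_{\{y,y'\}\in\pi\text{ of colour }z}\max\{p_A(y),p_A(y')\}.$$

Over all colours, the sums on the right add up to at most one. □

## 3 The characterization

We first show that visibility controls all observables. We then show that one round can resolve the visible directions of $A$ and cannot resolve the span of the others.

**Lemma 2 (Matchings are nearly optimal).** *Fix $h\in\mathcal C$, $A\le\mathcal C$ and $b\in A$. For every observable $M$, the function $F(a)=\operatorname{Tr}(M\psi_{h+a})$ on $A$ satisfies*

$$\sum_{z(b)=1}\widehat F(z)^2\le64k\,\Delta_A(b).$$

*For some observable, the left side equals $4\Delta_A(b)$.*

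*Proof.* By (1), for $z\ne0$,

$$\widehat F(z)=2\sum_{e=\{y,y'\}\text{ of colour }z}w_e\operatorname{Re}\langle y|M|y'\rangle .$$

For a matching $\pi$, the observable $\sum_{\{y,y'\}\in\pi}(|y\rangle\langle y'|+|y'\rangle\langle y|)$ has $\widehat F(z)=2w_\pi(z)$. This proves the second claim.

For the first claim, write $\Delta=\Delta_A(b)$ and delete all edges whose colour has $z(b)=0$. Put $\mu_e=|\langle y|M|y'\rangle|$. Since $\|M\|\le1$, we have $\sum_{e\ni y}\mu_e^2\le1$ at every vertex. Moreover,

$$|\widehat F(z)|\le2S_z,\qquad S_z:=\sum_{e\text{ of colour }z}w_e\mu_e .$$

We round $M$ to a matching. For each colour $z$, draw an independent uniform threshold $t_z\in[0,1]$. *Select* an edge $e$ of colour $z$ if $t_z<\mu_e^2/4$. Let $\pi$ consist of the selected edges that meet no other selected edge. The selected weight of colour $z$ is $Y_z(t_z)$, where

$$Y_z(t)=\sum_{e\text{ of colour }z}w_e\,\mathbf 1[t<\mu_e^2/4].$$

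The edges that meet $e$ have colours different from that of $e$. Hence, given the threshold of $e$, the probability that any of them is selected is at most $2\cdot\frac14$. It follows that $\mathbb E[w_\pi(z)\mid t_z]\ge Y_z(t_z)/2$. By Jensen's inequality,

$$\sum_z\int_0^1Y_z(t)^2\,dt\le4\,\mathbb E\sum_zw_\pi(z)^2\le4\Delta.\tag{3}$$

Next, $S_z=\int_0^{1/4}Y_z(t)\,t^{-1/2}\,dt$. Split this integral at $t_0=2^{-4k}/4$, and call its lower and upper parts $S_z'$ and $S_z''$.

There are at most $4^k/2$ edges. Each has weight at most $\sqrt\Delta$, because a single edge is a matching. Therefore

$$\|S'\|_2\le\|S'\|_1\le2\sqrt{t_0}\sum_ew_e\le\sqrt\Delta/2.$$

Cauchy–Schwarz and (3) give

$$\|S''\|_2^2\le4\Delta\int_{t_0}^{1/4}\frac{dt}{t}=16(\ln2)\,k\Delta.$$

Thus $\|S\|_2\le4\sqrt{k\Delta}$, and the claim follows. □

For $F:A\to\mathbb R$, define

$$\mathcal E_F(b)=\mathbb E_{s\in A}\big(F(s)-F(s+b)\big)^2=4\sum_{z(b)=1}\widehat F(z)^2 .$$

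The Fourier expression shows that

$$\mathcal E_F(b+b')\le\mathcal E_F(b)+\mathcal E_F(b').\tag{4}$$

**Lemma 3 (Locating a shift).** *Let $F:A\to[-1,1]$ and $\lambda>0$. There is a list of $2^{O(k)}$ pairs $(s,\tau)\in A\times(0,1]$, with $\sum\tau^{-2}\le64k^3/\lambda$, that has the following property. Whenever $\mathcal E_F(a+a')>\lambda$, some pair in the list satisfies $|F(a+s)-F(a'+s)|>2\tau$.*

*Proof.* Fix such $a,a'$, and let $Z=(F(a+s)-F(a'+s))^2$ for uniform $s\in A$. We claim that, for some $j\in\{0,\dots,k\}$,

$$\Pr[Z>\lambda2^{j-1}]\ge\frac{2^{-j}}{k+1}.\tag{5}$$

Suppose not. Since $|A|\le2^k$, the probability at $j=k$ is then zero. Consequently

$$\mathbb EZ\le\frac\lambda2+\sum_{j=0}^{k-1}\lambda2^{j-1}\Pr[Z>\lambda2^{j-1}]<\lambda,$$

a contradiction.

Put $\tau_j=\sqrt{\lambda2^{j-3}}$. Discard the scales with $\tau_j>1$, which cannot satisfy (5) because $Z\le4$. At each remaining scale, take $2k(k+1)2^j$ independent uniform shifts with tolerance $\tau_j$.

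By (5), a given pair $a,a'$ is missed with probability at most $e^{-2k}$. Since $4^ke^{-2k}<1$, some list works for all pairs. Its cost is at most $16k(k+1)^2/\lambda\le64k^3/\lambda$. □

**Theorem 1 (Visible directions can be learned).** *Let $\mathcal C=A_0\ge\dots\ge A_r$. Suppose that $\Delta_{A_{j-1}}(b)>1/T$ for all $j$ and all $b\in A_{j-1}\setminus A_j$. Then the coset $c+A_r$ can be found in $r$ rounds*

1. *by a deterministic QSQ algorithm of cost $O(k^6T)$;*
2. *with probability at least $2/3$, by an $\varepsilon$-QLDP algorithm with $O(k^7T/\varepsilon^2)$ users, each called once.*

*Proof.* Consider round $j$, and write $A=A_{j-1}$ and $B=A_j$. By induction, the learner knows some $h\in c+A$. It must find $a=c+h\in A$ modulo $B$. Set $\lambda=1/(kT)$.

We choose the observables before making any query of this round. Start with $B_0=A$. While $B_{i-1}\not\subseteq B$, pick $b_i\in B_{i-1}\setminus B$. Lemma 2 gives an observable $M_i$ whose function $F_i$ has $\mathcal E_{F_i}(b_i)>16/T$. Put

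$$B_i=\operatorname{span}\{b\in B_{i-1}:\mathcal E_{F_i}(b)\le\lambda\}.$$

By (4), $\mathcal E_{F_i}\le k\lambda=1/T$ on $B_i$, so $b_i\notin B_i$. The construction therefore stops within $k$ steps. Any $b\in A$ with $\mathcal E_{F_i}(b)\le\lambda$ for all $i$ lies in every $B_i$, and hence in $B$.

The observable $U_s^\dagger M_iU_s$ has expectation $F_i(a+s)$. In one batch, make the queries that Lemma 3 prescribes for each $F_i$. Choose any $a'\in A$ consistent with all the answers. Then $\mathcal E_{F_i}(a+a')\le\lambda$ for every $i$, so $h+a'\in c+B$.

A round costs at most $64k^5T$, and at most $k$ rounds have $A\ne B$. This proves part 1.

For part 2, we use randomized response, as in [1]. With $\beta=\tanh(\varepsilon/2)$, the POVM $(\mathbb I\pm\beta M)/2$ is $\varepsilon$-trivial, and its outcome $\pm1$ has mean $\beta\operatorname{Tr}(M\psi_c)$. There are $2^{O(k)}$ queries. By Hoeffding's inequality and a union bound, $O(k/(\varepsilon^2\tau^2))$ new users for each query of tolerance $\tau$ make all answers valid with probability at least $2/3$. □

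**Theorem 2 (Invisible directions stay hidden).** *Let $\mathcal C=A_0\ge\dots\ge A_r$. Suppose that each $A_j$, $j\ge1$, is spanned by elements $b$ with $\Delta_{A_{j-1}}(b)\le1/T$. Draw $c$ uniformly from $\mathcal C$ and run an $r$-round algorithm. Then the joint law of $c$ and the output is within statistical distance $\gamma$ of a law in which $c$ is uniform and the output depends on $c$ only through $c+A_r$. Here*

1. *$\gamma=64k^2W/T$ for a QSQ algorithm of cost $W$, against a suitable valid oracle;*
2. *$\gamma=54k\varepsilon\sqrt{m/T}$ for an $\varepsilon$-QLDP algorithm with $m$ users.*

*Proof.* Let $\sigma_j=\mathbb E_{g\in A_j}\psi_{c+g}$ and $v=64k^2/T$. We first show that, if $c$ is uniform on a coset $h+A_{j-1}$, every fixed observable $M$ satisfies

$$\mathbb E_c\big[\operatorname{Tr}M(\psi_c-\sigma_j)\big]^2\le v.\tag{6}$$

Let $F(a)=\operatorname{Tr}(M\psi_{h+a})$ on $A_{j-1}$. By Parseval's identity, the left side of (6) is the sum of $\widehat F(z)^2$ over those $z$ that do not vanish on $A_j$. Choose a basis of $A_j$ whose elements have visibility at most $1/T$. Each such $z$ equals one on some basis element. Applying Lemma 2 to the at most $k$ basis elements proves (6).

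In both models we define an *ideal experiment*, in which round $j$ is answered using $\sigma_j$ in place of $\psi_c$. Its transcript before round $j$, including the algorithm's coins, depends on $c$ only through $c+A_{j-1}$. Given that transcript and that coset, the requests of round $j$ are fixed and $c$ is uniform on the coset. Thus (6) applies to every round of the ideal experiment.

*QSQ algorithms.* The ideal answer to $(M,\tau)$ is $\operatorname{Tr}(M\sigma_j)$. By (6), it is invalid with conditional probability at most $v/\tau^2$. So some answer is invalid with probability at most $vW$. Take the oracle that gives the ideal answer when it is valid, and the exact expectation otherwise. This proves part 1.

*QLDP algorithms.* Under the fresh-copy convention, regard each call as acting on a separate register. Under the other convention, merge the calls made to one user in one round. Triviality parameters add under composition: apply the positive adjoint map of the earlier outcome to (2). In both cases, each register is now called at most once per round, and every execution has

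$$\sum_{\text{calls}}\eta^2\le m\varepsilon^2.\tag{7}$$

Consider one call in round $j$. By (2), its effects can be written as

$$G_o=\lambda_o\big(\mathbb I+(e^\eta-1)K_o\big),\qquad 0\le K_o\le\mathbb I,\qquad\sum_o\lambda_o\le1.$$

Let $\mathcal I$ be the completely positive map associated with the earlier outcomes on this register. Divide $\mathcal I^*(\mathbb I)$ and $\mathcal I^*(K_o)$ by the least eigenvalue of $\mathcal I^*(\mathbb I)$, and call the results $E$ and $N_o$. They are determined by the transcript. The privacy budget gives

$$\mathbb I\le E\le e\,\mathbb I,\qquad 0\le N_o\le E.$$

If the register started in the state $\rho$, the conditional law of the new outcome is

$$P_\rho(o)=\lambda_o\left(1+(e^\eta-1)\frac{\operatorname{Tr}N_o\rho}{\operatorname{Tr}E\rho}\right).$$

Given $c$ and the past, the real answers of a round are independent, with laws $P_{\psi_c}$. We define the ideal answers to be independent, with laws $P_{\sigma_j}$. The two experiments have the same possible transcripts.

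Write $X=\psi_c-\sigma_j$. Since $\operatorname{Tr}E\rho\ge1$ and $0\le\operatorname{Tr}N_o\rho\le\operatorname{Tr}E\rho$ for every state $\rho$,

$$|P_{\sigma_j}(o)-P_{\psi_c}(o)|\le\lambda_o(e^\eta-1)\big(|\operatorname{Tr}N_oX|+|\operatorname{Tr}EX|\big).$$

Relative entropy is at most the $\chi^2$-divergence, and $P_{\psi_c}(o)\ge\lambda_o$. Hence

$$D(P_{\sigma_j}\|P_{\psi_c})\le(e^\eta-1)^2\sum_o\lambda_o\big(|\operatorname{Tr}N_oX|+|\operatorname{Tr}EX|\big)^2 .$$

Apply (6) to $N_o/e$ and $E/e$. In the ideal experiment, the conditional expectation of the right side is at most $4e^2(e-1)^2\eta^2v\le88\eta^2v$. The chain rule and (7) now give $D(\text{ideal}\,\|\,\text{real})\le88\,m\varepsilon^2v$. Pinsker's inequality proves part 2. □

## 4 Implications for linear classes

### 4.1 The complexity of learning in $r$ rounds

For $T>0$, define

$$\Phi_T(A)=\operatorname{span}\{b\in A:\Delta_A(b)\le1/T\}.$$

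Writing $\Phi_T^r$ for the $r$-fold iterate, put

$$T_r(\alpha)=\inf\{T>0:\operatorname{diam}\Phi_T^r(\mathcal C)\le\alpha\},\qquad T_r=T_r(0).$$

This is finite for $r\ge1$, because $\|b\|>0$ implies $\Delta_A(b)>0$. It is zero only if $\operatorname{diam}\mathcal C\le\alpha$, because visibilities are at most one.

**Theorem 3.** *For every linear class of dimension $k$, every known distribution, and all $r\ge1$, $\alpha\ge0$ and $0<\varepsilon\le1$,*

$$\Omega\big(k^{-2}\,T_r(2\alpha)\big)\le W_r(\alpha)\le O\big(k^6\,T_r(\alpha)\big),$$

$$\Omega\big(k^{-2}\,T_r(2\alpha)\big)\le\varepsilon^2m_r(\alpha,\varepsilon)\le O\big(k^7\,T_r(\alpha)\big).$$

*In particular, $T_r$, $W_r(0)$ and $\varepsilon^2m_r(0,\varepsilon)$ agree up to factors polynomial in $k$.*

*Proof.* For every $T$, the chain $A_j=\Phi_T^j(\mathcal C)$ satisfies the hypotheses of both Theorems 1 and 2.

If $T_r(\alpha)=0$, the zero hypothesis suffices. Otherwise, choose $T\le2T_r(\alpha)$ with $\operatorname{diam}A_r\le\alpha$. Any element of $c+A_r$ is then a good hypothesis, and Theorem 1 gives the upper bounds.

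If $0<T<T_r(2\alpha)$, some $g\in A_r$ has $\|g\|>2\alpha$. No hypothesis is within $\alpha$ of both $c$ and $c+g$. So an output that depends only on $c+A_r$ succeeds with probability at most $1/2$. Theorem 2 then forces $\gamma\ge1/6$, which gives the lower bounds. □

The chain stabilizes within $k$ steps, and the constants do not depend on $r$. Hence $T_k(\cdot)$ governs learning with arbitrarily many rounds.

### 4.2 Locally decodable codes

From now on, $\mathcal X$ is uniform on $N=2^d$ inputs. A *recovery set* for a nonzero $z\in\mathcal C^*$ is a set $J$ of at most two inputs such that $z(c)=\sum_{x\in J}c(x)$ for all $c\in\mathcal C$. Let $\nu(z)$ be the largest number of disjoint recovery sets for $z$.

Let $\theta$ be the largest number such that the functionals with $\nu(z)\ge\theta N$ span $\mathcal C^*$. Thus, in a suitable basis, every message bit has $\theta N$ disjoint recovery sets. This is the matching form of a two-query locally decodable code [13].

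**Corollary 1.** *Noninteractive exact learning under the uniform distribution satisfies*

$$\Omega\big(k^{-2}\theta^{-1}\big)\le\varepsilon^2m_1(0,\varepsilon)\le O\big(k^7\theta^{-2}\big).$$

*Proof.* Let $n_y$ count the inputs with $\varphi_{\mathcal C}(x)=y$. An optimal family of recovery sets uses the $n_z$ available singletons. It also uses $\min\{n_y,n_{y+z}\}$ pairs for each unordered pair $\{y,y+z\}$ not containing $0$. Since $p_{\mathcal C}(0)\ge\frac12\ge p_{\mathcal C}(z)$, we get $\omega_{\mathcal C}(z)=\nu(z)/(2N)$.

A set of functionals spans $\mathcal C^*$ exactly when no nonzero $b$ is annihilated by all of them. Therefore

$$\min_{b\ne0}\max_{z(b)=1}\omega_{\mathcal C}(z)=\theta/2.$$

Also $T_1=1/\min_{b\ne0}\Delta_{\mathcal C}(b)$. Lemma 1 gives $2/\theta\le T_1\le4/\theta^2$, and Theorem 3 completes the proof. □

### 4.3 Polynomials with prescribed monomials

Let $\mathcal K$ be a family of nonempty subsets of $[d]=\{1,\dots,d\}$ that contains all singletons and is closed under taking nonempty subsets. Let $\mathcal C_{\mathcal K}$ be the span of the monomials $\prod_{v\in S}x_v$ with $S\in\mathcal K$, so that $k=|\mathcal K|$. Let $H$ be the graph whose edges are the two-element members of $\mathcal K$.

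For an integer $D$, put $V_0=[d]$ and

$$V_j=\{v\in V_{j-1}:v\text{ has more than }D\text{ neighbours in }V_{j-1}\}.$$

This is the parallel peeling process used in [16]. Let $D_r(H)$ be the least $D\ge0$ for which $V_r=\emptyset$. It equals the maximum degree when $r=1$, and the degeneracy when $r\ge d$.

**Theorem 4.** *For $\mathcal C_{\mathcal K}$ under the uniform distribution, every $r\ge1$ and every $0\le\alpha<1/4$, both $W_r(\alpha)$ and $\varepsilon^2m_r(\alpha,\varepsilon)$ lie between*

$$\Omega\big(k^{-2}\,2^{D_r(H)}\big)\qquad\text{and}\qquad O\big(k^8\,2^{D_r(H)}\big).$$

*Proof.* Fix $D\ge-1$, and let $A_j$ be the span of the monomials of $\mathcal K$ supported in $V_j$. Write $A=A_{j-1}$ and $u=|V_{j-1}|$. The map $\varphi_A$ identifies $\{0,1\}^{V_{j-1}}$ with $\operatorname{supp}p_A$. Every nonzero point has mass $2^{-u-1}$, and the zero point has more.

*Monomials of $A_j$ have low visibility.* Let $b$ be such a monomial, and let $z$ be a colour with $z(b)=1$. All edges of colour $z$ have the form $\{x,x+s\}$ for a single $s$, given by $s_v=z(x_v)$. As $b(x)\ne b(x+s)$, some $v\in V_j$ has $s_v=1$. For each neighbour $t\in V_{j-1}$ of $v$, the endpoints $x$ of these edges satisfy

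$$x_t+s_t(x_v+1)=z(x_vx_t),$$

where the right side is a constant. These are at least $D+1$ independent linear constraints on $x$. Hence $\omega_A(z)\le2^{-D-1}$, and Lemma 1 gives $\Delta_A(b)\le2^{-D-1}$.

*Elements of $A\setminus A_j$ have high visibility.* Such an element $b$ involves a variable $v$ with $\delta\le D$ neighbours in $V_{j-1}$. Match each $x$ with $x+e_v$. By downward closure, the colour of this edge determines, and is determined by, the bits of $x$ at those neighbours. So the matching has $2^\delta$ colours, each of total weight at least $2^{-\delta-2}$.

The value of the colour on $b$ is $b(x)+b(x+e_v)$, a nonzero polynomial in these $\delta$ bits. If its degree is $\ell$, downward closure gives $2^\ell\le k$. By the minimum distance of Reed–Muller codes, it equals one on at least a fraction $2^{-\ell}\ge1/k$ of its inputs. Thus $\Delta_A(b)\ge2^{-D-4}/k$.

For the upper bound, take $D=D_r(H)$. Then $A_r=0$, and Theorem 1 applies with $T=32k2^D$.

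For the lower bound, take $D=D_r(H)-1$. Then $A_r$ contains some $x_v$, and $\|x_v\|=1/2>2\alpha$. Apply Theorem 2 with $T=2^{D_r(H)}$, as in the proof of Theorem 3. □

When $\mathcal K$ consists of all singletons and pairs, $D_r=d-1$ for every $r$. This recovers the exponential hardness of quadratic polynomials [5].

### 4.4 A round hierarchy for weak learning

In our last example, each secret masks the next one, in the spirit of the masked parities of [8]. A further mask prevents the early secrets from predicting any labels.

**Theorem 5.** *For all $n\ge2$ and $R\ge2$, there is an explicit linear class on $3n+\lceil\log_2R\rceil$ variables with the following properties under the uniform distribution.*

1. *It is exactly learnable in $R$ rounds by $2nR$ queries of tolerance $1/(8R)$, and by an $\varepsilon$-QLDP algorithm with $O(nR^3\log(nR)/\varepsilon^2)$ users.*
2. *Learning it to error $\frac12-2^{-n/2}$ in $R-1$ rounds requires QSQ cost $\Omega(2^n/(n^2R^3))$, and requires $\Omega(2^n/(n^2R^3\varepsilon^2))$ users under $\varepsilon$-QLDP.*

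*Proof.* Let $q=2^n$, $\mathbb K=\mathbb F_{q^2}$ and $L=2^{\lceil\log_2R\rceil}<2R$. Let $\operatorname{tr}:\mathbb K\to\mathbb F_2$ be the field trace. We use a standard property of the cube map [17]. In characteristic two, for $u\ne0$, the function

$$x\mapsto x^3+(x+u)^3=u(x^2+ux+u^2)\tag{8}$$

takes each value at most twice.

Identify $\mathbb F_q^2$ with $\mathbb K$ as an $\mathbb F_2$-space, and put $S(t)=(t,t^3)$ for $t\in\mathbb F_q$. By (8), a nonzero element of $\mathbb K$ equals $S(t)+S(t')$ for at most two ordered pairs $(t,t')$.

For $s=(s_1,\dots,s_R)\in\mathbb K^R$, with $s_0=0$, define a concept on $[L]\times\mathbb K\times\mathbb F_q$ by

$$c_s(j,x,t)=\operatorname{tr}\big(s_RS(t)\big)+\begin{cases}\operatorname{tr}(s_jx+s_{j-1}x^3)&j\le R,\\0&j>R.\end{cases}$$

*Upper bound.* In round $i$, the learner knows $s_{i-1}$. Put $g(j,x,t)=\operatorname{tr}(s_{i-1}x^3)$ and $X^u|x\rangle=|x+u\rangle$. The observable

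$$U_g\big(|i\rangle\langle i|\otimes X^u\otimes\mathbb I\otimes|-\rangle\langle-|\big)U_g$$

has expectation $(-1)^{\operatorname{tr}(s_iu)}/(2L)$. Querying it for all $u$ in a basis of $\mathbb K$ reveals $s_i$. Randomized response, as in Theorem 1, gives the private learner. In particular, $s\mapsto c_s$ is injective, so $k=2nR$.

*Lower bound.* Let $A_i=\{c_s:s_1=\dots=s_i=0\}$, and fix $1\le i\le R-1$. The trace form identifies $A_{i-1}^*$ with the vectors over $\mathbb K$ indexed by $i,\dots,R$. Then $\varphi_{A_{i-1}}(j,x,t)=f_j(x)+S(t)e_R$, where

$$f_i(x)=xe_i,\qquad f_j(x)=xe_j+x^3e_{j-1}\quad(i<j\le R),$$

and $f_j=0$ for all other $j$.

Suppose that $z(b)=1$ for some $b\in A_i$. Then $z$ has a nonzero coordinate beyond $i$. We show that $\omega_{A_{i-1}}(z)\le4R/q$.

For measures $\mu,\mu'$, put $\Gamma(\mu,\mu')=\sum_y\min\{\mu(y),\mu'(y+z)\}$. This quantity is symmetric, and subadditive in each argument. With $p=p_{A_{i-1}}$, we have $\Gamma(p,p)=2\omega_{A_{i-1}}(z)$. Write

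$$p=\tfrac12\delta_0+\sum_{j,t}\mu_{j,t},$$

where $\mu_{j,t}$ is the law of $f_j(x)+S(t)e_R$ for uniform $x$, scaled to mass $1/(2Lq)$. There are three kinds of contribution to $\Gamma(p,p)$.

- *The term $\frac12\delta_0$.* It contributes at most $2p(z)\le1/q$, because each $(j,x)$ gives the value $z$ for at most one $t$.

- *Pairs $\mu_{j,t},\mu_{j',t'}$ for which $z'=z+(S(t)+S(t'))e_R$ vanishes beyond coordinate $i$.* Then $S(t)+S(t')=z_R\ne0$, which allows at most two pairs $(t,t')$. The total contribution is at most $2L^2/(2Lq)=L/q$.

- *All other pairs.* A contribution requires $f_j(x)+f_{j'}(x')=z'$, so at least one of $j,j'$ lies in $\{i+1,\dots,R\}$. By symmetry, let $j$ be the largest one that does. If $j'\ne j$, coordinate $j$ determines $x$. If $j'=j$, then $x+x'=z'_j\ne0$, and (8) leaves at most two values of $x$. The atoms of $\mu_{j,t}$ have mass $1/(2Lq^3)$. So the at most $L^2q^2$ pairs contribute at most $L/q$ in total.

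Hence $2\omega_{A_{i-1}}(z)\le(2L+1)/q$, which gives the claimed bound. By Lemma 1, Theorem 2 applies to $A_0\ge\dots\ge A_{R-1}$ with $T=q/(4R)$.

It remains to show that knowing $c+A_{R-1}$ does not allow prediction. Fix a hypothesis $h$ and a concept $c$. For independent uniform inputs $\xi,\xi'$,

$$\mathbb E_{g\in A_{R-1}}\big(1-2\|h+c+g\|\big)^2\le\Pr\big[\varphi_{A_{R-1}}(\xi)=\varphi_{A_{R-1}}(\xi')\big]\le\frac1q.$$

The first inequality follows by expanding the square and averaging over $g$. The second holds because $S$ is injective. By Markov's inequality, an output that depends only on $c+A_{R-1}$ has error at most $\frac12-q^{-1/2}$ with probability at most $1/4$. So $\gamma\ge5/12$ in Theorem 2, and both lower bounds follow. □

## 5 Discussion and future work

For linear classes, interference along matchings accounts for the whole power of locally private measurements in exact learning, up to factors polynomial in the dimension. Interaction helps because learned functionals can be quotiented out, which may turn rare differences into frequent ones. Repeated measurement of the same state does not change this picture. This answers the question of [1] for these classes, under the additive privacy budget of that paper.

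Our results concern pure privacy, measurements that are trivial on all states, and classical outcomes. The general learner of Theorem 1 need not be computationally efficient, and we have not optimized the powers of $k$. It would be useful to know whether $T_r$ can be approximated efficiently from a generator matrix, and whether the factor $k$ in Lemma 2 is necessary.

## References

[1] A. Angrisani and E. Kashefi. Quantum local differential privacy and quantum statistical query model. arXiv:2203.03591, 2022. Section numbers refer to the original version.

[2] N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. In *COLT*, 1995.

[3] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

[4] S. Arunachalam, A. B. Grilo, and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

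[5] S. Arunachalam, V. Havlíček, and L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161, 2023.

[6] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716, 2023.

[7] V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

[8] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 40(3):793–826, 2011.

[9] S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. In *STOC*, 2019.

[10] A. Daniely and V. Feldman. Locally private learning without interaction requires separation. In *NeurIPS*, 2019.

[11] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[12] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

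[13] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[14] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. Syst. Sci.*, 69(3):395–420, 2004.

[15] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. In *FOCS*, 2013.

[16] L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 22:363–379, 2010.

[17] K. Nyberg. Differentially uniform mappings for cryptography. In *EUROCRYPT*, 1993.
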